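# Exact Learning-Rate Exponents for Distributed Kernel Regression by Averaging over Consecutive Blocks of Strongly Mixing Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In distributed regression, a sample of size $N$ is cut into $m$ blocks, an estimator is computed on each block, and the results are averaged. This paper determines what this strategy can achieve when the blocks are consecutive, equally long stretches of a dependent sequence and the local algorithm is arbitrary. The assumptions are bounded outputs, strong mixing at any polynomial rate, a regularity condition of order $1/2\le\beta\le1$ and a capacity condition, all with known exponents. Upper and lower bounds on the expected error, in the worst case over bounded kernels, are proved to match up to a factor $N^{o(1)}$. They give the exact exponent of the largest number of machines with which averaging can keep the full-sample learning rate. A new local algorithm attains this exponent. For $\beta>1/2$, distributed kernel ridge regression does not attain it with any regularization parameter.

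## 1. INTRODUCTION

Kernel methods for regression learning are studied in the following setting. Let $X$ be a compact metric space and $\rho$ an unknown distribution on $Z=X\times[-1,1]$. The regression function $f_\rho(x)=\int y\,d\rho(y|x)$ is to be learned from samples $z_i=(x_i,y_i)$, $1\le i\le N$, each with distribution $\rho$. Let $K$ be a Mercer kernel with $K(x,x)\le1$, let $H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. For a set $B$ of samples write

$$L_B=\frac1{|B|}\sum_{(x,y)\in B}K_x\otimes K_x,\qquad g_B=\frac1{|B|}\sum_{(x,y)\in B}yK_x .$$

Kernel ridge regression on $B$ returns $(L_B+\lambda I)^{-1}g_B$.

Samples collected over time are rarely independent. For two $\sigma$-fields let $\alpha(\mathcal J,\mathcal D)$ be the supremum of $|\mathbb P(U\cap V)-\mathbb P(U)\mathbb P(V)|$ over $U\in\mathcal J$ and $V\in\mathcal D$. The strong mixing coefficients of the samples are

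$$\alpha_k=\sup_{i\ge1}\alpha\big(\sigma(z_1,\dots,z_i),\ \sigma(z_{i+k},z_{i+k+1},\dots)\big).$$

To handle large data sets, distributed learning cuts the sample into consecutive blocks $D_1,\dots,D_m$ of size $n=N/m$ and returns

$$\bar f=\frac1m\sum_{l=1}^m\mathcal A_l(D_l).\tag{1}$$

Any choice of measurable maps $\mathcal A_l:Z^n\to H_K$ will be called an *averaging scheme*. Distributed kernel ridge regression (DKRR) is the standard example.

For independent samples, learning rates are given in [14, 7] for DKRR, in [5] for a bias-corrected version, and in [6] for stochastic gradient and spectral algorithms. Necessary conditions on $m$ for DKRR with particular kernels appear in [11, 9]. For strongly mixing samples, the case $m=1$ was analyzed in [12]. Zheng, Sun and Pang [15] studied DKRR by applying a covariance inequality to the local estimators of non-adjacent blocks. Sun and Lin [13] added a capacity condition and gave conditions under which DKRR has almost the rate of independent sampling.

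The aim of [15] was to understand how dependence affects distributed learning. The bounds on $m$ in [15, 13], however, are sufficient conditions for one local algorithm. They do not separate the losses due to that algorithm from those that dependence forces on every scheme (1).

This paper finds the exponent of the best error over all schemes (1), under polynomial mixing and the usual regularity and capacity conditions. For $\beta>1/2$, DKRR falls short of it. The reason is that mixing does not imply $\mathbb E(y_i|x_1,\dots,x_n)=f_\rho(x_i)$. The noise therefore biases each local estimator, and averaging does not reduce this bias.

Section 2 states the assumptions, the algorithm and the results. Section 3 contains the lemmas. Upper and lower error bounds are proved in Section 4, and the learning rates are derived in Section 5.

## 2. ASSUMPTIONS AND MAIN RESULTS

Let $L=\mathbb E\,K_x\otimes K_x$ be the integral operator acting on $H_K$. Fix $a,t>0$, $\beta\ge1/2$, $0<s\le1$ and $C_0\ge2$.

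**(A1)** Every $z_i$ has distribution $\rho$, and $\alpha_k\le ak^{-t}$ for all $k\ge1$.

**(A2)** $f_\rho=L^{\beta-1/2}v$ for some $v$ in the closure of the range of $L$ with $\|v\|_K\le1$.

**(A3)** $\operatorname{tr}\big(L(L+\lambda I)^{-1}\big)\le C_0\lambda^{-s}$ for all $\lambda>0$.

Condition (A2) is the usual condition $f_\rho=L_K^\beta u$ with $\|u\|_{L^2(\rho_X)}\le1$. Condition (A3) always holds for $s=1$.

Errors are measured by $\|f\|_\gamma=\|L^\gamma f\|_K$ with $0\le\gamma\le1/2$. This is the $K$-norm for $\gamma=0$ and the $L^2(\rho_X)$-norm for $\gamma=1/2$. Put $r=\beta-\frac12+\gamma$ and assume $r>0$. The best error of averaging is

$$\mathcal R(N,m)=\sup_{X,K}\ \inf_{\mathcal A_1,\dots,\mathcal A_m}\ \sup_{\text{(A1)–(A3)}}\ \mathbb E\|\bar f-f_\rho\|_\gamma .$$

In particular, $\mathcal R(N,1)$ is the minimax error with unrestricted access to the sample. Define

$$\theta=\begin{cases}2\beta+s+\dfrac{1-s}{t},&t>1,\\[2mm] \Big(\beta+\dfrac12\Big)\Big(1+\dfrac1t\Big),&t\le1,\end{cases}\qquad \kappa_0=\beta+\frac12+\frac{\gamma t}{1+t},\qquad \kappa=\max\{1+t,\kappa_0\}.$$

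**The local algorithm.** Its parameters are $\lambda,\Lambda>0$ and an integer $J$. A machine cuts its block $D$ into $4J$ consecutive pieces of length $\ell=\lfloor n/(4J)\rfloor$, ignoring any remainder. It keeps the even-numbered pieces and calls them $B_1,\dots,B_{2J}$ in time order. Starting from $u_0=0$, it computes

$$u_j=u_{j-1}+(L_{B_{2j}}+\lambda I)^{-1}\big(g_{B_{2j-1}}-(L_{B_{2j-1}}+\lambda I)u_{j-1}\big),\qquad1\le j\le J,\tag{2}$$

and returns

$$f_D=u_J\,\mathbf 1\{\|u_J\|_K\le\Lambda\}.\tag{3}$$

An iteration of the form (2) is used in [8] across rounds of communication. Here it runs inside one machine, and each inverse and each residual is taken from its own piece of the data.

**Theorem 1.** *Let $1/2\le\beta\le1$. For every $\varepsilon>0$ there are $c,C,n_0>0$ such that, for all $m\ge1$ and $n\ge n_0$,*

$$c\big(N^{-r/\theta}+n^{-tr/\kappa-\varepsilon}\big)\le\mathcal R(N,m)\le Cn^{\varepsilon}\big(N^{-r/\theta}+n^{-tr/\kappa}\big).$$

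*The upper bound is attained by averaging the estimators (3), with $J$ independent of $N$ and $m$. The lower bound holds even if the samples are required to be strictly stationary. Its second term is a lower bound for every individual kernel with $\dim H_K\ge2$, with constants depending on the kernel.*

**Corollary 1.** *Let $1/2\le\beta\le1$ and $m=N^{b+o(1)}$ with $0\le b<1$. Then $\mathcal R(N,m)=\mathcal R(N,1)N^{o(1)}$ if and only if*

$$b\le b^*:=1-\frac{\kappa}{t\theta}.$$

**Theorem 2.** *Let $\dim H_K\ge2$. Consider DKRR with arbitrary positive regularization parameters, which may depend on the local data. Alternatively, consider any averaging scheme whose local estimators are bounded in supremum norm by a fixed constant. For large $n$, its worst-case expected error over stationary sequences satisfying (A1)–(A3) is at least*

$$c\,n^{-tr/(t+\beta+1/2)} .$$

For $\beta>1/2$ one has $t+\beta+1/2>\kappa$. Hence, for $1/2<\beta\le1$, these schemes miss the full-sample rate by a power of $N$ at $b=b^*$.

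## 3. PRELIMINARY LEMMAS

Constants $c,C$ may change from line to line. They never depend on the sample sizes, on $\lambda$ or on $\Lambda$. Let $\mathcal F_i=\sigma(z_1,\dots,z_i)$, which is trivial for $i\le0$. For a random vector or operator write $|\xi|_q=(\mathbb E\|\xi\|^q)^{1/q}$.

For $0<\lambda\le1$ put $A=L+\lambda I$ and $f_\lambda=A^{-1}Lf_\rho$, so that $\|f_\lambda\|_K\le1$. For a set $B$ of $\ell$ consecutive samples define

$$S_B=A^{-1/2}(L_B-L)A^{-1/2},\qquad R_B=(I+S_B)^{-1}-I,\qquad \xi_B=A^{-1/2}\big(g_B-(L_B+\lambda I)f_\lambda\big).$$

Then $\mathbb E\xi_B=0$, and

$$\|S_B\|\le\lambda^{-1},\quad\|R_B\|\le2\lambda^{-1},\quad\|\xi_B\|_K\le4\lambda^{-1/2},\quad\|A^{-1/2}f\|_\gamma\le\lambda^{\gamma-1/2}\|f\|_K.\tag{4}$$

The first lemma is the covariance inequality of Dehling and Philipp [3].

**Lemma 3.1.** *Let $\xi,\zeta$ be bounded random vectors in a separable Hilbert space, measurable with respect to $\mathcal D$ and $\mathcal J$ respectively. With $\alpha=\alpha(\mathcal J,\mathcal D)$,*

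$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le15\alpha|\xi|_\infty|\zeta|_\infty .$$

Taking for $\zeta$ the unit vector in the direction of $\mathbb E(\xi|\mathcal J)-\mathbb E\xi$ gives

$$\mathbb E\|\mathbb E(\xi|\mathcal J)-\mathbb E\xi\|\le15\alpha|\xi|_\infty.\tag{5}$$

If $M$ is a bounded $\mathcal D$-measurable operator, taking $\xi=M^*u$ for fixed unit vectors $u$ gives

$$\|\mathbb E(M\zeta)-(\mathbb EM)(\mathbb E\zeta)\|\le15\alpha|M|_\infty|\zeta|_\infty.\tag{6}$$

Put $p=\min\{2,1+t\}$ and

$$\sigma(\ell)=\ell^{-(1-1/p)}\times\begin{cases}\lambda^{-(s+(1-s)/t)/2},&t>1,\\ \lambda^{-1/2},&t\le1.\end{cases}$$

In both cases $\ell^{-1/2}\le\sigma(\ell)\le\lambda^{-1/2}\ell^{-(1-1/p)}$. The next two lemmas use a standard martingale approximation; compare [2].

**Lemma 3.2.** *For $\ell\ge2$, $|\xi_B|_p\le C\sigma(\ell)\log^2\ell$.*

*Proof.* The vector $\xi_B$ is the average of the centered versions $\zeta_i$ of $A^{-1/2}(y_i-f_\lambda(x_i))K_{x_i}$. These satisfy $\|\zeta_i\|\le4\lambda^{-1/2}$ and, by (A3), $\mathbb E\|\zeta_i\|^2\le C\lambda^{-s}$. If $t>1$, Lemma 3.1 and the Cauchy–Schwarz inequality give

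$$\mathbb E\|\xi_B\|^2\le\frac C\ell\Big(\lambda^{-s}+\sum_{k\ge1}\min\{\lambda^{-s},k^{-t}\lambda^{-1}\}\Big)\le C\sigma(\ell)^2 .$$

Let $t\le1$, and rescale so that $\|\zeta_i\|\le1$. For $1\le x\le\ell$ put $k=\lceil x\rceil$ and $d_i=\zeta_i-\mathbb E(\zeta_i|\mathcal F_{i-k})$. If $j-i\ge k$, then $\mathbb E\langle d_i,d_j\rangle=0$. If $0<j-i<k$, then Lemma 3.1 gives

$$|\mathbb E\langle d_i,d_j\rangle|=|\mathbb E\langle d_i-\mathbb E(d_i|\mathcal F_{j-k}),\zeta_j\rangle|\le60\alpha_{j-i}.$$

Hence $\mathbb E\|\sum d_i\|^2\le C\ell k^{1-t}\log\ell$. By (5), $\mathbb E\|\sum(\zeta_i-d_i)\|\le C\ell k^{-t}$. Therefore

$$\mathbb P\Big(\Big\|\sum\zeta_i\Big\|>x\Big)\le C\ell x^{-1-t}\log\ell .$$

Integration over $x\le\ell$ gives $\mathbb E\|\sum\zeta_i\|^{1+t}\le C\ell\log^2\ell$. ∎

**Lemma 3.3.** *For every $\eta>0$ there is $c=c(\eta,t)>0$ such that, for all large $\ell$ and all $\lambda\in[\ell^{\eta-t/(1+t)},1]$,*

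$$|S_B|_{1+t}+|R_B|_{1+t}\le\ell^{-c}.$$

*Proof.* The argument uses the trace method of [1] with the dimension-free potential of [10]. Let $\Phi_i=A^{-1/2}K_{x_i}\otimes A^{-1/2}K_{x_i}$. Then $\|\Phi_i\|_{HS}\le1/\lambda$ and $\mathbb E\Phi_i\le I$. Fix an integer $k\ge1$ and $0<\delta\le1$, and put

$$U_i=\mathbb E(\Phi_i|\mathcal F_{i-k})-\mathbb E\Phi_i,\qquad d_i=\delta\lambda\big(\Phi_i-\mathbb E(\Phi_i|\mathcal F_{i-k})\big),\qquad W_i=\mathbb E(d_i^2|\mathcal F_{i-k}).$$

Since $\Phi_i^2\le\Phi_i/\lambda$,

$$\|d_i\|\le1,\qquad\operatorname{tr}W_i\le1,\qquad\|W_i\|\le\delta^2\lambda(1+\|U_i\|_{HS}).$$

By (5) in the Hilbert–Schmidt space, $V=\ell^{-1}\sum_i\|U_i\|_{HS}$ satisfies $\mathbb EV\le15\alpha_k/\lambda$.

Along each residue class modulo $k$, the $d_i$ are martingale differences. Let $\Psi(M)=\operatorname{tr}(e^M-M-I)$. The Golden–Thompson inequality $\operatorname{tr}(e^{M+d}-I)\le\operatorname{tr}(e^Me^d-I)$ extends to self-adjoint trace-class operators by finite-rank approximation. Also $e^y-y-1\le y^2$ for $|y|\le1$, and $e^y\le2(e^y-y-1)+2$ for all $y$. For $\mathcal F_{i-k}$-measurable $M$ these facts give

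$$\mathbb E\big(\Psi(M+d_i)\,|\,\mathcal F_{i-k}\big)\le\Psi(M)+\operatorname{tr}(e^MW_i)\le(1+2\|W_i\|)\Psi(M)+2.$$

Thus, with sums taken over one class, $\Psi(\sum d_i)\exp(-2\sum\|W_i\|)$ has expectation at most twice the size of the class. The same holds for $-d_i$.

By Markov's inequality, outside an event of probability $4\ell e^{-u}$ every class satisfies $\|\sum d_i\|\le u+2+2\sum\|W_i\|$. Adding over the classes yields

$$\|S_B\|\le\frac{k(u+2)}{\delta\lambda\ell}+2\delta+3V .$$

Let $w=\ell\lambda^{1+1/t}$, so that $\ell^\eta\le w\le\ell\lambda$. For $x\ge w^{-1/4}$ choose $\delta=w^{-1/4}$, $k=\lceil\ell\lambda xw^{-1/2}\rceil$ and $u=(t+3)\log\ell$. For large $\ell$ the first term is at most $x$. Hence

$$\mathbb P(\|S_B\|>6x)\le\mathbb P(V>x)+4\ell^{-t-2}\le Cw^{-t/2}x^{-1-t}+4\ell^{-t-2}.$$

Since $\|S_B\|\le\ell$, integration gives

$$\mathbb E\|S_B\|^{1+t}\le C\big(w^{-(1+t)/4}+w^{-t/2}\log\ell+\ell^{-1}\big).$$

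This proves the bound for $S_B$.

For $R_B$, cut $B$ into $2q$ parts of length $\lfloor\ell/(2q)\rfloor$ and keep every second part. If one kept part $B'$ has $\|S_{B'}\|\le1/2$, then $L_B+\lambda I\ge A/(6q)$. In that case $R_B=-(I+S_B)^{-1}S_B$ has norm at most $6q\|S_B\|$.

By the bound just proved, with $\eta/2$ in place of $\eta$, a given part fails this condition with probability at most $\ell^{-c'}$ for large $\ell$, where $c'=c'(\eta,t)>0$. Take $q=\lceil t/c'\rceil$. By mixing, all $q$ parts fail with probability at most $\ell^{-c'q}+C\ell^{-t}\le C\ell^{-t}$. With (4),

$$|R_B|_{1+t}\le6q|S_B|_{1+t}+C\lambda^{-1}\ell^{-t/(1+t)}\le6q|S_B|_{1+t}+C\ell^{-\eta}.\qquad∎$$

The lower bounds use sequences with rare long runs, a classical source of examples in the theory of mixing [4]. Take an i.i.d. *background* sequence with law $P$, indexed by $\mathbb Z$, and a random *word* of $k$ samples. Mark each time independently with probability $\pi$, and attach an independent copy of the word to each mark.

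- In *free insertion*, a mark at time $i$ writes its word on the times $i,\dots,i+k-1$. Later marks overwrite earlier ones.
- In *spaced insertion*, used for $k\le2n$, a mark writes its word only if none of the preceding $3n$ times is marked.

Both sequences are strictly stationary.

**Lemma 3.4.** *There is $c_1=c_1(a,t)>0$ with the following properties. Free insertion satisfies (A1) if $\pi\le c_1k^{-1-t}$. Spaced insertion satisfies (A1) if, in addition, $(\pi n)^2\le c_1n^{-t}$.*

*Moreover, for spaced insertion with any $\pi$ and any bounded function $g$ of $(z_1,\dots,z_n)$,*

$$\mathbb Eg=\mathbb E_Pg+\pi'\Delta,\qquad\pi'=\pi(1-\pi)^{3n},\qquad\Delta=\sum_{i=2-k}^{n}(\mathbb E_ig-\mathbb E_Pg).\tag{7}$$

*Here $\mathbb E_i$ refers to the background with a single word written from time $i$.*

*Proof.* Rebuild the samples at times $\ge j\ge1$ after erasing all marks at times $\le0$. The rebuilt samples are independent of the samples at times $\le0$. They can differ from the original ones in only two ways.

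First, an erased word may reach time $j$. This requires $j<k$ and has probability at most $\pi k$. Second, in spaced insertion, an erased mark may have blocked a later one. This matters only for $j\le5n$ and has probability at most $(3n\pi)^2$. Hence

$$\alpha_j\le2\pi k\,\mathbf 1\{j<k\}+18(\pi n)^2\,\mathbf 1\{j\le5n\},$$

where the second term is absent for free insertion.

In spaced insertion, a word starts at a given time with probability $\pi'$, and the times $1,\dots,n$ meet at most one word. This gives (7). ∎

## 4. ERROR BOUNDS FOR DISTRIBUTED LEARNING ALGORITHMS

The results of this section hold for every $\beta\ge1/2$. The upper bound comes first.

**Proposition 4.1.** *Assume (A1)–(A3) and let $\eta>0$. There are $J,C,n_0$ with the following property. If $n\ge n_0$, $n^{\eta-t/(1+t)}\le\lambda\le1$ and $\Lambda\ge2\lambda^{-\gamma}$, then the average of the estimators (3) satisfies*

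$$\mathbb E\|\bar f-f_\lambda\|_\gamma\le C(\log n)^C\Big\{\lambda^{\gamma-1/2}\big(\sigma(N)+n^{-\beta}\big)+n^{-t}\Lambda+\lambda^{\gamma-p}(n\Lambda)^{1-p}\Big\}.\tag{8}$$

*Proof.* In this proof $\lesssim$ hides a factor $C(\log n)^C$. Steps 1–3 concern one machine.

*Step 1: an envelope.* Put $e_j=A^{1/2}(u_j-f_\lambda)$, $S_j=S_{B_{2j-1}}$, $\xi_j=\xi_{B_{2j-1}}$ and $R_j=R_{B_{2j}}$. Then $\|e_0\|_K\le1$, and (2) becomes

$$e_j=-(S_j+R_j+R_jS_j)e_{j-1}+(I+R_j)\xi_j.\tag{9}$$

Let $\bar S_j$ be the smallest integer power of two that is at least $\max\{\|S_j\|,1/n\}$. Define $\bar R_j$ and $\bar\xi_j$ in the same way. Let $T$ be the vector of these $3J$ numbers. By (4), it takes at most $(C\log n)^{3J}$ values. With $w_j=\bar S_j+\bar R_j+\bar R_j\bar S_j$,

$$\|e_J\|_K\le Y(T):=\prod_{j=1}^Jw_j+\sum_{j=1}^J(1+\bar R_j)\bar\xi_j\prod_{i>j}w_i .$$

Let $\mathbb P^*$ and $\mathbb E^*$ refer to the model in which $B_1,\dots,B_{2J}$ keep their individual laws but are independent. By Lemma 3.3, $(\mathbb E^*w_j^p)^{1/p}\le n^{-c}$ for large $n$, where $c>0$ does not depend on $J$. Fix $J\ge\beta/c$. Lemma 3.2, independence, and the identity $\mathbb E^*(I+R_j)\xi_j=0$ give

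$$(\mathbb E^*Y^p)^{1/p}\lesssim\sigma(n),\qquad\|\mathbb E^*e_J\|_K\le n^{-\beta}.\tag{10}$$

*Step 2: comparison with independent pieces.* Fix a value $\tau$ of $T$. The indicator of $\{T=\tau\}$ is a product of $2J$ indicators, one for each piece.

Expand (9). This writes $e_J\mathbf 1\{T=\tau\}$ as a sum of products in which each factor depends on one piece and later pieces stand further to the left. On $\{T=\tau\}$ each factor is bounded by $1$ or by the corresponding entry of $\tau$. The products of these bounds add up to $Y(\tau)$.

The pieces are separated by gaps of length $\ell$. Removing the factors one at a time with (6) therefore gives

$$\big\|\mathbb E\,e_J\mathbf 1\{T=\tau\}-\mathbb E^*e_J\mathbf 1\{T=\tau\}\big\|_K\le30J\alpha_\ell Y(\tau).\tag{11}$$

Similarly, $|\mathbb P(T=\tau)-\mathbb P^*(T=\tau)|\le2J\alpha_\ell$.

Call $\tau$ *regular* if $\mathbb P(T=\tau)\le2\mathbb P^*(T=\tau)$. An irregular value has probability at most $4J\alpha_\ell$ under both laws. All irregular values together thus have probability $\lesssim n^{-t}$ under both laws.

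*Step 3: truncation.* Let $Y_0=\Lambda\lambda^{1/2}/2$, and let $\Omega$ be the event that $T$ is regular and $Y\le Y_0$. On $\Omega$ one has $\|u_J\|_K\le1+\Lambda/2\le\Lambda$. With $V=e_J\mathbf 1_\Omega$, it follows that

$$f_D-f_\lambda=A^{-1/2}V+(f_D-f_\lambda)\mathbf 1_{\Omega^c}.\tag{12}$$

By (10), the tail $\Gamma=\mathbb E^*Y\mathbf 1\{Y>Y_0\}$ satisfies

$$\Gamma\lesssim\sigma(n)^pY_0^{1-p}\lesssim\lambda^{1/2-p}(n\Lambda)^{1-p}.\tag{13}$$

The error $\|f_D-f_\lambda\|_\gamma$ is always at most $\Lambda+1$. It is also at most $\lambda^{\gamma-1/2}Y+1$, and $\lambda^{\gamma-1/2}Y_0\ge1$. Use the first bound for irregular values and the second for regular ones. This gives

$$\mathbb E\|f_D-f_\lambda\|_\gamma\mathbf 1_{\Omega^c}\lesssim n^{-t}\Lambda+\lambda^{\gamma-1/2}\Gamma.\tag{14}$$

Regularity gives $\mathbb E\|V\|_K^p\le2\mathbb E^*Y^p$. Summing (11) over the values in $\Omega$ gives $\|\mathbb EV-\mathbb E^*V\|_K\lesssim n^{-t}Y_0$. Finally, $\mathbb E^*\|e_J\|_K\mathbf 1_{\Omega^c}\lesssim n^{-t}Y_0+\Gamma$. Together with (10),

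$$|V|_p\lesssim\sigma(n),\qquad\|\mathbb EV\|_K\lesssim n^{-\beta}+n^{-t}Y_0+\Gamma.\tag{15}$$

*Step 4: averaging.* Let $V_l$ be the vector $V$ of machine $l$, and put $\hat V_l=\mathbb E(V_l|\mathcal F_{(l-1)n})$. The machine discards its first $\ell$ samples, and $\|V_l\|_K\le Y_0$. So (5) gives $\mathbb E\|\hat V_l-\mathbb EV_l\|_K\le Cn^{-t}Y_0$.

The vectors $V_l-\hat V_l$ are martingale differences. For $1<p\le2$, Burkholder's inequality in Hilbert space implies $\mathbb E\|\sum d_l\|^p\le C\sum\mathbb E\|d_l\|^p$ for any martingale differences $d_l$. Since $m^{-(1-1/p)}\sigma(n)=\sigma(N)$, (15) yields

$$\mathbb E\Big\|\frac1m\sum_lV_l\Big\|_K\lesssim\sigma(N)+n^{-\beta}+n^{-t}Y_0+\Gamma.$$

Combining this with (4) and (12)–(14) proves (8). ∎

The lower bounds need only two input points. Suppose $\dim H_K\ge2$, and fix $o,x\in X$ with $K_o,K_x$ linearly independent. Constants may now depend on $K$. Consider stationary sequences with values in

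$$\Sigma=\{(o,0),(x,0),(x,1)\}.$$

For such a law $Q$, let $\mu_Q$ be the probability of the input $x$, and let $h_Q=f_\rho(x)$. Write $P_\mu$ for the i.i.d. law that gives $(x,0)$ probability $\mu$ and $(o,0)$ probability $1-\mu$.

If $0<\mu_Q\le3/4$, then $L$ has rank two and $L\ge c\mu_QI$ on the span of $K_o$ and $K_x$. Hence (A3) holds, and

$$|f(x)|\le C\mu_Q^{-\gamma}\|f\|_\gamma\qquad\text{for all }f\in H_K.\tag{16}$$

Condition (A2) holds if $h_Q\le c\mu_Q^{\beta-1/2}$. Call $Q$ *admissible* if $0<\mu_Q\le3/4$, this bound on $h_Q$ holds, and (A1) holds.

Given an averaging scheme, let $\delta$ be its largest expected error over admissible laws. For $D\in\Sigma^n$ put $g(D)=m^{-1}\sum_l\mathcal A_l(D)(x)$. By stationarity, $G(Q):=\mathbb E_Q\,g(z_1,\dots,z_n)$ equals $\mathbb E_Q\bar f(x)$. Therefore

$$|G(Q)-h_Q|\le C\delta\mu_Q^{-\gamma}\qquad\text{for admissible }Q.\tag{17}$$

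The functional $G$ is linear in the law of one block, whereas $h_Q$ is a ratio. The next proof exploits this difference.

**Proposition 4.2.** *For every $\varepsilon>0$ and all large $n$, every averaging scheme satisfies*

$$\delta\ge c\,n^{-tr/\kappa_0}\qquad\text{and}\qquad\delta\ge c\,n^{-tr/(1+t)-\varepsilon}.$$

*Proof.* Assume $\delta\le1$.

*Step 1: a bound for all stationary laws.* The claim is that every stationary law $Q$ with values in $\Sigma$, mixing or not, satisfies

$$|G(Q)|\le H:=C(1+\delta n^t).\tag{18}$$

Use spaced insertion with background $P_{1/2}$ and $\pi=cn^{-1-t}$. Take as the word $k$ consecutive samples from $Q$, once with $k=n$ and once with $k=2n$. For small $c$, both resulting laws are admissible by Lemma 3.4. They give $x$ probability at least $1/4$ and have regression value $O(\pi n)$. By (17), $G$ is $O(\delta+\pi n)$ at both, and $|G(P_{1/2})|\le C\delta$.

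Now compare (7) for the two word lengths. Because $Q$ is stationary, the terms in which the word covers only part of the block are the same. The number of terms in which it covers the whole block differs by $n$. So the two values of $G$ differ by exactly $\pi'n\,(G(Q)-G(P_{1/2}))$. Since $\pi'n\asymp n^{-t}$, (18) follows.

*Step 2: the first bound.* Put

$$\mu=n^{-t/\kappa_0},\qquad k=\lceil n\mu^{\gamma/(1+t)}\rceil,\qquad\pi=ck^{-1-t}.$$

Then $k^{-t}\asymp\mu^{\beta+1/2}$ and $nk^{-1-t}\asymp n^{-t}\mu^{-\gamma}$. Since $\kappa_0\ge1$, also $\mu^{2\gamma}\ge\mu\ge n^{-t}$.

Let $Q$ be the spaced insertion of $k$ copies of $(x,1)$ into $P_\mu$. For small $c$ it is admissible, with $\mu_Q\asymp\mu$ and $h_Q\asymp\mu^{\beta-1/2}$.

Formula (7) also holds, with the same $\Delta$, when the marking probability is $1/(3n)$. In that case $\pi'\ge1/(12n)$, so (18) gives $|\Delta|\le24nH$. Returning to $Q$, and applying (17) to $Q$ and $P_\mu$,

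$$c\mu^{\beta-1/2}\le h_Q\le C\delta\mu^{-\gamma}+24\pi nH\le C\mu^{-\gamma}(\delta+n^{-t}).$$

Because $\kappa_0>r$, one has $n^{-t}=\mu^{\kappa_0}=o(\mu^r)$. Hence $\delta\ge c\mu^r$.

*Step 3: signed measures.* Call a signed measure $\nu$ on $\Sigma^n$ *balanced* if its marginals on the first $n-1$ and the last $n-1$ coordinates agree. A balanced probability measure is the block law of a stationary Markov chain of order $n-1$, so (18) applies to it.

Let $\nu$ be balanced with total mass zero, and put $\|\nu\|=\sum_D|\nu(D)|$. Let $\omega_D$ be the sum of the point masses at the $n$ cyclic shifts of $D$, and put $\omega=\sum_D|\nu(D)|\omega_D$. Both $\omega$ and $\omega+\nu$ are nonnegative and balanced, with mass $n\|\nu\|$. Hence

$$\Big|\int g\,d\nu\Big|\le2nH\|\nu\|.\tag{19}$$

*Step 4: the second bound.* Fix a small $\eta>0$ and an integer $q$. Put $k=\lceil n^{1/(1+t)+\eta}\rceil$, $\mu=k^{-t}$ and $\pi=ck^{-1-t}$, so that $\pi n\le n^{-\eta}$.

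Take the constant background $(o,0)$. The word consists of $k$ copies of $(x,1)$ with probability $h$, and of $k$ copies of $(x,0)$ otherwise. Let $Q_i$ be the free insertion with marking probability $i\pi$. Consider $h=0$ and $h=h_0:=c'\mu^{\beta-1/2}$. For small $c,c'$ depending on $q$, the laws $Q_1,\dots,Q_q$ are admissible, with $\mu_{Q_i}\asymp\mu$ and $h_{Q_i}=h$. The law $Q_0$ does not depend on $h$.

Let $\nu$ be the combination $\sum_{i=0}^q(-1)^i\binom qiQ_i$ of the block laws. It is balanced and has mass zero. A block depends on at most $2n$ marks. The $q$-th derivative of their joint law with respect to the marking probability has norm at most $(4n)^q$. Hence $\|\nu\|\le(4n\pi)^q$.

Since $\sum_{i=1}^q(-1)^i\binom qi=-1$, (17) and (19) give

$$|G(Q_0)-h|\le C\delta\mu^{-\gamma}+Cn^{1+t-\eta q}\qquad\text{for }h=0\text{ and }h=h_0.$$

Choose $q$ so large that the last term is $o(h_0)$. Then $\delta\ge c\mu^r$. Taking $\eta$ small enough completes the proof. ∎

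*Proof of Theorem 2.* On data in $\Sigma^n$, kernel ridge regression satisfies $|f(x)|\le2$. Indeed, if $x$ does not occur then $f=0$. Otherwise, comparing the regularized empirical risks of $f$ and $0$ gives $(f(x)-\bar y)^2\le\bar y^2$, where $\bar y$ is the mean output at $x$. So in both cases of the theorem, $|g|\le M$ for a constant $M\ge1$.

Put $\mu=n^{-t/(t+\beta+1/2)}$, $k=\lceil32Mn\mu\rceil$ and $\pi=ck^{-1-t}$. Then $k\le n$ for large $n$, and $k^{-t}\asymp\mu^{\beta+1/2}$. For small $c$, the free insertion $Q$ of $k$ copies of $(x,1)$ into $P_\mu$ is admissible. It satisfies $\mu_Q\asymp\mu$, $h_Q\asymp\mu^{\beta-1/2}$ and

$$h_Q\ge\frac{\pi k}{4\mu}\ge8M\pi n.$$

A block meets a word with probability at most $2\pi n$. Hence $|G(Q)-G(P_\mu)|\le4M\pi n\le h_Q/2$. Now (17), applied to $Q$ and $P_\mu$, gives $\delta\ge c\mu^r$. ∎

## 5. LEARNING RATES AND DISCUSSIONS

*Proof of the upper bound in Theorem 1.* Take a small $\eta>0$ and choose

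$$\lambda=\max\{N^{-1/\theta},\,n^{\eta-t/\kappa}\},\qquad\Lambda=2n^t\lambda^r.$$

Then $n^{-t}\le\lambda^\kappa$. Since $\kappa\ge1+t$ and $\kappa\ge\kappa_0=1+r-\gamma/(1+t)\ge r+\gamma$, Proposition 4.1 applies.

The definition of $\theta$ gives $\sigma(N)\le\lambda^\beta$. Also $n^{-\beta}\le\lambda^\beta$ and $n^{-t}\Lambda=2\lambda^r$. The last term of (8) is at most $\lambda^r$ provided that

$$n^{-(1+t)(p-1)}\le\lambda^{p(1+r)-\gamma}.\tag{20}$$

For $t\le1$, this is the inequality $n^{-t}\le\lambda^{\kappa_0}$. For $t>1$, it follows from $n^{-(1+t)}\le\lambda^{(1+t)^2/t}$ and $(1+t)^2/t\ge4\ge2+2r-\gamma$.

Finally, $\|f_\lambda-f_\rho\|_\gamma=\|\lambda A^{-1}L^rv\|_K\le\lambda^r$ because $r\le1$. The error is therefore at most $C\lambda^r(\log n)^C$. This gives the upper bound when $\eta r<\varepsilon$.

*Proof of the lower bound in Theorem 1.* Proposition 4.2 gives the term in $n$. The term in $N$ holds for every estimator $\hat f$, by standard testing arguments. It suffices to prove each term for some kernel.

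Let $t\le1$. Put $k=\lceil N^{1/(1+t)}\rceil$, $\pi=ck^{-1-t}$ and $\mu=k^{-t/(\beta+1/2)}\asymp N^{-1/\theta}$. Let $Q$ be the free insertion of $k$ copies of $(x,1)$ into $P_\mu$. For small $c$ it is admissible, with $\mu_Q\asymp\mu$ and $h_Q\asymp\mu^{\beta-1/2}$. With probability at least $1-2N\pi\ge1/2$, its first $N$ samples coincide with the background. Hence

$$\mathbb E_{P_\mu}|\hat f(x)|+\mathbb E_Q|\hat f(x)-h_Q|\ge h_Q/2.$$

By (16), the error is at least $c\mu^r$.

Let $t>1$. Put $\mu=N^{-1/\theta}$, $d=\lfloor\mu^{-s}\rfloor$, $k=\lceil(d\mu)^{-1/t}\rceil$ and $\pi=ck^{-1-t}$. Take $X=\{0,\dots,d\}$ and $K(i,j)=\mathbf 1\{i=j\}$.

For $\epsilon\in\{\pm1\}^d$, use free insertion into the constant background $(0,0)$. The word consists of $k$ copies of one pair $(j,y)$. Here $j$ is uniform on $\{1,\dots,d\}$, and $y=\pm1$ has conditional mean $h\epsilon_j$, where $h=c'\mu^{\beta-1/2}d^{-1/2}$.

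Each nonzero input has the same probability $\mu'$, with $\mu'\asymp\mu$ and $\mu'\le\mu$. The trace in (A3) is at most $\lambda^{-s}+d(\mu/\lambda)^s\le2\lambda^{-s}$. Conditions (A1) and (A2) hold for small $c$ and $c'$.

The sample is a function of the marks and words at no more than $2N$ times. Changing one sign $\epsilon_j$ therefore gives a Kullback–Leibler divergence of at most

$$CN\pi h^2/d\le Cc'^2N\mu^\theta=Cc'^2.$$

For small $c'$, the total variation distance is then at most $1/2$. So the average of $\mathbb E|\hat f(j)-h\epsilon_j|$ over $\epsilon$ is at least $h/2$ for each $j$. Since

$$\|\hat f-f_\rho\|_\gamma\ge\mu'^{\gamma}d^{-1/2}\sum_{j=1}^d|\hat f(j)-h\epsilon_j|,$$

the error is at least $c\mu^r$ for some $\epsilon$. ∎

*Proof of Corollary 1.* One checks directly that $t\theta\ge\kappa$. Theorem 1 then gives $\mathcal R(N,1)=N^{-r/\theta+o(1)}$ and

$$\mathcal R(N,m)=N^{-r\min\{1/\theta,\ (1-b)t/\kappa\}+o(1)}.$$

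The two exponents agree exactly when $b\le b^*$. ∎

For $1/2\le\beta\le1$ the critical exponent has three regimes:

$$b^*=\begin{cases}\dfrac{t(2\beta+s-1)-s}{t(2\beta+s)+1-s},&t>1,\\[3mm]\dfrac{2\beta-1}{2\beta+1},&t\le1,\ \kappa_0\le1+t,\\[3mm]\dfrac t{1+t}\Big(1-\dfrac{2\gamma}{(2\beta+1)(1+t)}\Big),&\kappa_0>1+t.\end{cases}$$

As $t\to\infty$, the first expression tends to $(2\beta+s-1)/(2\beta+s)$, the sufficient exponent obtained in [6] for independent samples. In the second regime, $b^*$ depends on neither the mixing rate nor the capacity. It vanishes for $\beta=1/2$, so that any polynomial number of machines then worsens the rate. In the third regime, the $L^2$-norm permits fewer machines than the $K$-norm.

The choice of local algorithm matters. For $\beta=t=1$, the estimator (3) keeps the optimal exponent with $N^{1/3}$ machines. By Theorem 2, DKRR loses it for every $b>1/6$.

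Theorem 2 also bears on [15], where the full-sample $K$-norm rate is stated for DKRR with $m\le N^{(2\beta-1)/(2\beta+1)}$. The computation of the local mean there uses $\mathbb E(y_i|x_1,\dots,x_n)=f_\rho(x_i)$. Without an additional hypothesis of this kind, the statement fails at the upper end of that range whenever $1<t<\beta+1/2$.

Finally, Theorem 1 extends to $\beta>1$ if $t\le1$, or if $2\beta-1+\gamma\le t+1/t$. The lower bounds did not use $\beta\le1$, and either condition gives (20). For the approximation error, let $q=\lceil\beta\rceil$, and let each machine combine its estimators (3) for $\lambda,2\lambda,\dots,q\lambda$ with the weights $c_i=(-1)^{i-1}\binom qi$. Proposition 4.1 applies to each of them. By partial fractions,

$$f_\rho-\sum_{i=1}^qc_if_{i\lambda}=\prod_{i=1}^qi\lambda(L+i\lambda I)^{-1}f_\rho,$$

and the $\gamma$-norm of the right side is at most $q!\,\lambda^r$.

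## 6. CONCLUSION

For polynomially strongly mixing samples stored in consecutive equal blocks, and for regularity $1/2\le\beta\le1$, this paper has determined the worst-case learning-rate exponent of the best averaging scheme. This fixes the exponent of the number of machines that such a scheme can use. For $\beta>1/2$, DKRR does not reach that limit, and neither does any scheme with uniformly bounded local estimators. A fixed number of correction steps on separated pieces of each block does reach it.

The subpolynomial factors, the choice of parameters when the exponents are unknown, and the range $t>1$, $2\beta-1+\gamma>t+1/t$ are not settled here.
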